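# Rank or Rank Squared: How Many Features Does Convex Multi-View Learning Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex subspace learning leaves the number of features unbounded and relies on a regularizer to keep it small. We ask how small it stays when each basis vector is divided into separately constrained views. For all constraints that are convex in the squared lengths of the views, we prove a dichotomy. Either every rank $r$ reconstruction has an optimal factorization with at most $r+1$ features, or some require $\Theta(r^2)$. A condition on the faces of the constraint set decides which case holds, and it also decides whether the known weighted trace norm formula extends beyond two views. For arbitrary norms on the views, two directions of curvature force the quadratic count. In particular, three Euclidean ball constraints can force about $m^2/16$ features on an open set of data sets with only $m$ examples.

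## Introduction

Factorization methods seek a small set of features that explains a data matrix. Bounding their number makes training nonconvex, so convex formulations replace the bound with a penalty on each feature used (Bach, Mairal, and Ponce 2008). For the trace norm this works perfectly: the singular value decomposition is optimal, and the number of features equals the rank.

Zhang et al. (2011) carry this approach over to basis vectors with two parts, or *views*, each confined to its own Euclidean ball. One view reconstructs inputs and the other predicts labels. They express the induced regularizer as a maximum of weighted trace norms and recover the features by column generation; see also (White et al. 2012; Yu, Zhang, and Schuurmans 2017). A further input modality or label set would add a third view. This raises a basic question: for which constraints on the views does a low rank solution still have few features?

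Carathéodory's theorem bounds the count by the number of matrix entries (Haeffele and Vidal 2017). Quadratic counts are known for norms tailored to each dimension (Pełczyński and Tomczak-Jaegermann 1988), and for completely positive factorization, where the number of constraints grows with the dimension (Bomze, Schachinger, and Ullrich 2015). Neither result addresses a fixed constraint on a few Euclidean blocks. Bach, Mairal, and Ponce (2008) associate overcompleteness with sparsity, and remark that otherwise dictionary size and rank usually agree.

This paper makes two contributions. First, we answer the question for every convex budget on the squared lengths of any number of views. The count is at most $r+1$ or of order $r^2$, with nothing in between. Second, we give a local criterion that forces order $r^2$ for arbitrary norms on the views. We show that it is exact for polyhedral norms and for semialgebraic hulls of ellipsoids, and we determine the order of growth for every $q$-norm.

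The upper bounds build on the rank-one decomposition of Sturm and Zhang (2003), and on the principle that non-crossing quadratic constraints behave like a single constraint (Yang, Anstreicher, and Burer 2018; Argue, Kılınç-Karzan, and Wang 2023). One step borrows the operator Jensen argument for the optimality of projective quantum measurements (Berta, Fawzi, and Tomamichel 2017; Fang, Fawzi, and Fawzi 2025), whose reach and limits are studied in (Jo 2026; Wang et al. 2026). The main new tool is a construction showing that the Sturm–Zhang count of $r$ terms for one quadratic equation becomes $\Omega(r^2)$ for two.

## Preliminaries: Views and Certificates

We write $|\cdot|$ for the Euclidean norm and $A[v]=v'Av$ for a quadratic form. For a tuple $T=(T_1,\dots,T_k)$ of symmetric matrices, let $T[v]=(T_i[v])_i$ and $T(M)=(\operatorname{tr}T_iM)_i$. A vector is *positive* if all its entries are strictly positive.

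A basis vector $u=(u^1,\dots,u^k)$ has $k$ views, with *energies* $\tau(u)=(|u^1|^2,\dots,|u^k|^2)$. For a matrix $U$, we write $U^i$ for the rows in view $i$ and $\tau(U)$ for the sum of the energies of its columns. The diagonal matrix $D_d$ multiplies view $i$ by $d_i$.

A *coupling* is a norm $N$ on $\mathbb R^k$ that is invariant under sign changes, and hence monotone on $\mathbb R^k_+$. It defines the norm $\|u\|_N=N(|u^1|,\dots,|u^k|)$, with unit ball $\mathcal U$. The induced regularizer is

$$\|Z\|_{\mathcal U}=\min_{U\Phi=Z,\ U_{:j}\in\mathcal U}\ \sum_j|\Phi_{j:}|\;=\;\min_{Z=\sum_j u_jv_j'}\ \frac12\sum_j\big(\|u_j\|_N^2+|v_j|^2\big).\tag{1}$$

The minimizers in the two forms correspond by rescaling. We call them *optimal factorizations*, and call their nonzero terms *features*.

Let $\kappa(r)$ be the least $K$ such that every $Z$ of rank at most $r$, with views of any dimensions, has an optimal factorization with at most $K$ features. Projecting $v_j$ onto the row space of $Z$, and $u_j^i$ onto the column space of $Z^i$, does not increase the cost. So it suffices to consider $r\times r$ blocks $Z^i$, and Carathéodory's theorem for boundary points gives

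$$r\le\kappa(r)\le kr^2.$$

We call a coupling *quadratic* if $\kappa(r)\ge(r-7)^2/16$ for all $r\ge8$.

A *certificate* is a matrix $\Lambda$ such that $u'\Lambda v\le\|u\|_N|v|$ for all $u,v$. A pair $(u,v)$ is *tight* if $u'\Lambda v=\|u\|_N^2=|v|^2$.

**Lemma 1** *For any certificate, $\|Z\|_{\mathcal U}\ge\operatorname{tr}(\Lambda'Z)$, with equality exactly when $Z$ has a factorization into tight pairs. In that case every optimal factorization consists of tight pairs and satisfies $\sum_jv_jv_j'=\Lambda'Z$.*

*Proof:* Sum the inequalities $u_j'\Lambda v_j\le\frac12(\|u_j\|_N^2+|v_j|^2)$, which are equalities exactly for tight pairs. A tight pair has $|\Lambda'u|\le|v|$ and $v'\Lambda'u=|v|^2$, so $\Lambda'u=v$. ■

For a cone $\mathcal V$ of vectors, let $\operatorname{car}(\mathcal V)$ be the least $K$ such that every sum of matrices $vv'$ with $v\in\mathcal V$ is a sum of $K$ of them.

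**Lemma 2**

*(a) (Sturm and Zhang 2003) If $M\succeq0$ and $\operatorname{tr}(AM)=0$, then $M$ is a sum of $\operatorname{rank}(M)$ matrices $vv'$ with $A[v]=0$.*

*(b) For every $n\ge2$ there are quadratic forms $A_1,A_2$ on $\mathbb R^{2n+4}$ such that*
$$\operatorname{car}\{v:A_1[v]=A_2[v]=0\}\ge n(n-1)/4.$$

Part (b) is proved in the appendix. For $n=\lfloor r/2\rfloor-2$ and $r\ge 8$, its bound is at least $(r-7)^2/16$.

## Multi-View Representation Learning

We begin with two concrete families, and then give the general result for budgets.

**Norm Couplings** The choice $N=\|\cdot\|_\infty$ gives each view its own ball, as in (Zhang et al. 2011). The choice $N=\|\cdot\|_2$ concatenates the views, while $N=\|\cdot\|_1$ penalizes them independently.

**Proposition 1** *Let $N=\|\cdot\|_q$ on $\mathbb R^k$, with $1\le q\le\infty$.*

*(a) If $k\le2$ or $q=2$, then $\kappa(r)=r$.*

*(b) If $q=1$, then $\kappa(r)\le kr$.*

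*(c) In every other case the coupling is quadratic.*

*Proof:* If $k=1$ or $q=2$, then (1) is the trace norm. If $q=1$, it is $\sum_i\|Z^i\|_{tr}$. The case $k=2$ follows from Theorem 1 below for $q\ge2$, and from Lemma 4 for $q<2$. Part (c) follows from Theorem 2 and (5). ■

Quadratic counts are not confined to exceptional matrices that training would never produce.

**Corollary 1** *Fix a quadratic coupling, $\alpha>0$ and $m\ge8$. For a nonempty open set of $km\times m$ data matrices $X$, every solution of*
$$\min_{U_{:j}\in\mathcal U,\ \Phi}\ \|U\Phi-X\|_F^2+\alpha\sum_j|\Phi_{j:}|$$
*has at least $(m-7)^2/16$ features.*

*Proof:* By compactness, the matrices that have an optimal factorization with fewer than $\kappa(m)$ features form a closed set. Its complement is open and nonempty. Any solution is an optimal factorization of $\hat Z=\arg\min_Z\|Z-X\|_F^2+\alpha\|Z\|_{\mathcal U}$. The proximal map $X\mapsto\hat Z$ is continuous and onto, so the preimage of that complement is the required set. ■

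Memorizing the training examples would take only $m$ features.

**Shared Budgets** Many views need not imply many features. Suppose that each view has its own cap, and that all views also share one budget.

**Proposition 2** *Let $k\ge3$ and $\mathcal U=\{u:|u|\le1,\ |u^i|\le\gamma_i\}$, with all $\gamma_i>0$. If $\gamma_i^2+\gamma_j^2\ge1$ for all $i\ne j$, then $\kappa(r)\le r+1$. Otherwise the coupling is quadratic. For $k=3$ and all $\gamma_i^2=1/2$, one has $\kappa(2)=3$.*

*Proof:* The energies satisfy $\sum_it_i\le1$ and $t_i\le\gamma_i^2$. Under the stated condition, at most one cap is active at a positive point, so at most two constraints are. If instead $\gamma_1^2+\gamma_2^2<1$, put $t_1,t_2$ at their caps and make the other entries small and positive. Then raise $t_3$ until a third, independent constraint is active. Theorem 1 below gives the first two claims.

For the last claim, take scalar views and let $B$ be a $3\times2$ isometry onto $\mathbf 1^\perp$. Then $B$ is a certificate. Its tight pairs have $u=Bv$ and $\max_i|u^i|^2\le|u|^2/2$, which on $\mathbf 1^\perp$ means that some entry of $u$ vanishes. Thus $v$ lies on one of three lines at $60^\circ$ to each other. The matrix $I_2$ is a sum of three such $vv'$, but not of two. Apply Lemma 1 to $Z=B$. ■

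With equal caps, the count therefore jumps from at most $r+1$ to order $r^2$ as $\gamma$ drops below $1/\sqrt2$.

**General Formulation** A *budget* is a compact convex set $\mathcal A\subset\mathbb R^k_+$ with nonempty interior, such that $0\le s\le t\in\mathcal A$ implies $s\in\mathcal A$. It defines $\mathcal U=\{u:\tau(u)\in\mathcal A\}$. Put

$$\mathcal D=\{d\ge0:d't\le1\ \text{for all }t\in\mathcal A\},\qquad\phi(t)=\max_{d\in\mathcal D}d't,$$

so that $\|u\|_N^2=\phi(\tau(u))$.

**Theorem 1** *Let $\mathcal A\subset\mathbb R^k_+$ be a budget.*

*(a) Suppose that every face of $\mathcal A$ containing a positive point has dimension at least $k-2$. Then $\kappa(r)\le r+1$, with basis vectors in the column space of $Z$, and*
$$\|Z\|_{\mathcal U}=\max_{d\in\mathcal D}\|D_d^{1/2}Z\|_{tr}\quad\text{for all }Z.\tag{2}$$
*If $k=2$, then $\kappa(r)=r$.*

*(b) Otherwise the coupling is quadratic, and (2) fails for some $Z$ of rank two.*

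For $\mathcal A=[0,1]\times[0,\gamma^2]$, formula (2) is Lemma 5 of (Zhang et al. 2011).

*Proof:* For any budget,

$$\max_{d\in\mathcal D}\|D_d^{1/2}Z\|_{tr}=\inf_{UV'=Z}\tfrac12\big(\phi(\tau(U))+\|V\|_F^2\big)\le\|Z\|_{\mathcal U}.\tag{3}$$

The equality follows from the variational form of the trace norm and the minimax theorem, since $\mathcal D$ is compact and the feasible pairs $(UU',VV')$ form a convex set. The inequality is subadditivity of $\phi$.

(a) Let $Z$ have rank $r$. In (3), project the columns of $V$ onto the row space of $Z$. Then multiply $U$ and $V$ on the right by an isometry onto the row space of $V$. This preserves $UV'$, leaves $r$ columns, and does not increase the cost. Hence the infimum is attained with $r$ columns, and those of $U$ span the column space of $Z$.

Let $T_i=(U^i)'U^i$. It suffices to find $x_1,\dots,x_{r+1}\in\mathbb R^r$ such that

$$\sum_jx_jx_j'=I,\qquad\sum_j\phi(T[x_j])=\phi(T(I)),\tag{4}$$

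because the features $(Ux_j,Vx_j)$ then attain the lower bound (3). By compactness and continuity we may assume that every $T_i\succ0$. For $k=2$, Lemma 2(a) gives $r$ vectors with each $T[x_j]$ proportional to $T(I)$, which proves (4).

In general, choose $d\in\mathcal D$ with $d'T(I)=\phi(T(I))$, and let $C=\{t\ge0:\phi(t)=d't\}$. This is the cone over a face of $\mathcal A$. So every face of $C$ containing a positive point has dimension at least $k-1$.

We claim that every nonzero $M\succeq0$ with $T(M)\in C$ is a sum of at most $\operatorname{rank}(M)+1$ matrices $xx'$ with $T[x]\in C$. Since $\phi$ is linear on $C$, taking $M=I$ then gives (4).

*Case 1: $T(M)$ is not interior to $C$ in $\mathbb R^k$.* Take a hyperplane $H$ supporting $C$ at $T(M)$. The face $C\cap H$ contains a positive point, so it has dimension $k-1$. Its boundary in $H$ is a union of smaller faces and contains no positive point. The positive points of $H$ form a connected set, so they all lie in $C$. Lemma 2(a) gives $\operatorname{rank}(M)$ terms with $T[x]\in H$. Each such $T[x]$ is positive, and therefore lies in $C$.

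*Case 2: $T(M)$ is interior to $C$.* Some nonzero $x$ in the range of $M$ has $T[x]\in C$. Indeed, if an arbitrary choice $x_0$ fails, the segment from $M$ to $x_0x_0'$ contains a matrix in Case 1, whose decomposition supplies $x$. Subtract from $M$ the largest multiple of $xx'$ that keeps $M\succeq0$ and $T(M)\in C$. The remainder has smaller rank or falls in Case 1. Induction on the rank proves the claim.

(b) By Asplund (1963), a point of a convex body that lies in a face of dimension at most $j$ is a limit of points lying in exposed faces of dimension at most $j$. Hence some exposed face $F=\{t\in\mathcal A:d't=1\}$ has dimension at most $k-3$ and contains a positive point $t^0$. Each coordinate of $t^0$ can be decreased within $\mathcal A$, so $d\in\mathcal D$.

Choose independent vectors $\lambda_1,\lambda_2$ orthogonal to the linear span of $F$. If $d_i=0$, decreasing $t^0_i$ stays within $F$, so both vectors vanish in coordinate $i$. The vectors $d,\lambda_1,\lambda_2$ are independent. We can therefore choose $\delta_1,\delta_2$ orthogonal to $d$ such that $(\lambda_a'\delta_b)_{a,b}=I_2$.

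Given symmetric matrices $A_1,A_2$ and a small $\epsilon>0$, define a positive definite tuple $T$ by

$$T[v]=t^0|v|^2+\epsilon\big(\delta_1A_1[v]+\delta_2A_2[v]\big).$$

Let $B^i=T_i^{1/2}$ and $\Lambda=D_dB$. Since $d'T[v]=|v|^2$, Cauchy–Schwarz gives

$$u'\Lambda v\le(d'\tau(u))^{1/2}|v|\le\|u\|_N|v|.$$

Thus $\Lambda$ is a certificate. For a tight pair, the first inequality forces $u^i=B^iv$ whenever $d_i>0$. The second forces $\tau(u)\in\mathbb R_+F$. Therefore

$$0=\lambda_a'\tau(u)=\lambda_a'T[v]=\epsilon A_a[v],\qquad a=1,2.$$

Conversely, $(Bv,v)$ is tight whenever $A_1[v]=A_2[v]=0$.

Let $M$ be any sum of matrices $vv'$ over such common zeros. By Lemma 1, every optimal factorization of $Z=BM$ decomposes $M$ over common zeros. Lemma 2(b) now shows that the coupling is quadratic.

Finally, take $A_1[v]=v_1^2-v_2^2$, $A_2[v]=v_1v_2$ and $Z=B$. There are no nonzero tight pairs, so $\|Z\|_{\mathcal U}>\operatorname{tr}(\Lambda'B)=2$. But $\tau(B)=2t^0$, so $(U,V)=(B,I)$ has cost $2$ in (3). Hence (2) fails. ■

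## Beyond Convex Budgets

Couplings such as $\|\cdot\|_q$ with $q<2$ do not arise from budgets. For an arbitrary coupling with conjugate norm $N^*$, define the *profile*

$$\psi(s)=N^*(\sqrt{s_1},\dots,\sqrt{s_k})^2,\qquad s\in\mathbb R_+^k.$$

**Theorem 2** *If $\psi$ is twice differentiable at some positive point, and its Hessian there has rank at least two, then the coupling is quadratic.*

For $N=\|\cdot\|_q$ with $q>1$, one has $\psi(s)=(\sum_is_i^a)^{1/a}$, where $2a$ is the exponent conjugate to $q$. With $\pi_i=s_i^a/\sum_js_j^a$,

$$\operatorname{diag}(s)\,\nabla^2\psi(s)\operatorname{diag}(s)=(a-1)\psi(s)\big(\operatorname{diag}(\pi)-\pi\pi'\big).\tag{5}$$

This has rank $k-1$ at every positive point unless $q=2$.

To prove the theorem we pass to a local model. Let $g$ be continuous and homogeneous of degree two. Call it *$K$-compressible* if every finite family of vectors can be replaced by $K$ vectors with the same $\sum_jv_jv_j'$ and no larger $\sum_jg(v_j)$. This property survives positive scaling and the addition of a quadratic form. By compactness it also survives uniform limits on the unit sphere.

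**Lemma 3** *For any positive definite tuple $P$ of size at most $r$, the function $-\psi(P[v])$ is $\kappa(r)$-compressible.*

*Proof:* Let $\Psi(M)$ be the maximum of $\sum_j\psi(P[v_j])$ subject to $\sum_jv_jv_j'=M$. The maximum is attained, by Carathéodory's theorem and compactness, and $\Psi$ is concave and homogeneous.

Restricting to the range of $M$, assume $M\succ0$. A supergradient $P_0$ of $\Psi$ at $M$ satisfies $\psi(P[v])\le P_0[v]$ for all $v$, with equality on a maximizing family. In particular $P_0\succ0$, so we may change coordinates to make $P_0=I$.

The blocks $\Lambda^i=P_i^{1/2}$ now form a certificate. Each maximizing $v_j$ belongs to a tight pair $(u_j,v_j)$. The matrix $Z=\sum_ju_jv_j'$ has an optimal factorization with at most $\kappa(r)$ features. By Lemma 1 its right factors decompose $M$ and satisfy $\psi(P[v])=|v|^2$. They therefore attain $\Psi(M)$. ■

*Proof of Theorem 2:* Let $s$ be the given point. Choose orthogonal eigenvectors $\delta_1,\delta_2$ of the Hessian, scaled so that $\sigma_a=-\frac12\nabla^2\psi(s)[\delta_a]\in\{-1,1\}$. For any $G\succ0$ and symmetric $A_1,A_2$, apply Lemma 3 to

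$$P[v]=sG[v]+\epsilon\big(\delta_1A_1[v]+\delta_2A_2[v]\big).$$

By homogeneity, the terms of order $1$ and $\epsilon$ in the Taylor expansion of $\psi(P[v])$ are quadratic forms. Remove them, divide by $\epsilon^2$, and let $\epsilon\to0$. It follows that

$$g(v)=H[v]+\frac{\sigma_1A_1[v]^2+\sigma_2A_2[v]^2}{G[v]}\tag{6}$$

is $\kappa(r)$-compressible for all symmetric $H,A_1,A_2$ and $G\succ0$ of size at most $r$.

If such a $g$ is nonnegative, compressibility gives $\operatorname{car}\{g=0\}\le\kappa(r)$. When both signs are positive, take $H=0$ and use Lemma 2(b). The other sign patterns are covered by Lemmas 6 and 7 in the appendix. ■

We next show that the criterion of Theorem 2 is exact in two further classes.

**Hulls of Ellipsoids** Suppose that $\mathcal U$ is the convex hull of the ellipsoids $\{D_e^{1/2}z:|z|\le1\}$, where $e$ ranges over a compact set $\Gamma\subset\mathbb R^k_+$. Equivalently, $\psi(s)=\max_{e\in\Gamma}e's$. Split each basis vector in (1) among the ellipsoids, and minimize over the vectors $z$ by least squares. This gives

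$$\|Z\|_{\mathcal U}=\min\ \frac12\Big(\operatorname{tr}M_0+\sum_{i=1}^k\operatorname{tr}\big(Z^iM_i^\dagger(Z^i)'\big)\Big),\tag{7}$$

where $M_0=\sum_jv_jv_j'$ and $M_i=\sum_je^j_i\,v_jv_j'$. The minimum is over finite families $(e^j,v_j)$ with $e^j\in\Gamma$, such that the range of $M_i$ contains the rows of $Z^i$. A minimizing family with $K$ members yields an optimal factorization with at most $K$ features. The $v_j$ can be taken in the row space of $Z$, which we identify with $\mathbb R^r$.

**Lemma 4** *For two views and $N=\|\cdot\|_q$ with $1\le q<2$, one has $\kappa(r)=r$.*

*Proof:* By Hölder's inequality we may take $\Gamma=\{(y^\theta,(1-y)^\theta):0\le y\le1\}$, where $\theta=(2-q)/q\in(0,1]$. For a minimizing family, collect the $v_j$ in $V$ and put $Y=\operatorname{diag}(y_j)$. Choose an isometry $Q$ onto the $r$-dimensional row space of $V$ such that $\tilde Y=Q'YQ$ is diagonal.

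The function $y^\theta$ is operator concave. Jensen's operator inequality (Hansen and Pedersen 2003) therefore gives

$$Q'Y^\theta Q\preceq\tilde Y^\theta,\qquad Q'(I-Y)^\theta Q\preceq(I-\tilde Y)^\theta.$$

Replacing $(V,Y)$ by $(VQ,\tilde Y)$ preserves $M_0$ and can only increase $M_1$ and $M_2$. So this family of $r$ members also minimizes (7). ■

**Proposition 3** *If $\psi$ is convex and semialgebraic, then either Theorem 2 applies or $\kappa(r)=O(r)$.*

*Proof:* Suppose that Theorem 2 does not apply. On a dense open semialgebraic set, $\psi$ is smooth and its gradient map has rank at most one. The closure $\Gamma$ of these gradients is a compact semialgebraic subset of $\mathbb R^k_+$ of dimension at most one, and $\psi(s)=\max_{e\in\Gamma}e's$.

Cover $\Gamma$ by finitely many irreducible complex curves. It suffices to show that a family supported on one such curve $\mathcal X$ can be replaced by $2r\deg\mathcal X$ members without changing $(M_0,\dots,M_k)$. These tuples form a closed convex cone, and by compactness we need only treat its relative interior. We select a representation by an auxiliary objective, as Riener and Schweighofer (2018) do for scalar quadrature.

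Choose a coordinate $e_l$ that does not vanish at some point at infinity of $\mathcal X$. Among representations of the tuple, minimize $\sum_j(e^j_l)^2|v_j|^2$. The optimal value is a sublinear function of the tuple. A subgradient supplies symmetric matrices $S_0,\dots,S_k$ such that

$$L(e)=e_l^2I-S_0-\sum_ie_iS_i\succeq0\ \text{ on }\Gamma\cap\mathcal X,\qquad L(e^j)v_j=0.$$

The leading form of $\det L$ is $e_l^{2r}$, so $\det L$ does not vanish identically on $\mathcal X$. It vanishes at $e$ to order at least $\dim\ker L(e)$. By Bézout's theorem these dimensions sum to at most $2r\deg\mathcal X$. The members sharing a value of $e$ can be merged into at most $\dim\ker L(e)$ members. ■

**Polyhedral Couplings** Here the criterion has a direct reading: no vertex may involve three views.

**Proposition 4** *Let the unit ball of $N$ be a polytope. If every vertex has at most two nonzero coordinates, then $\kappa(r)=O(r)$. Otherwise the coupling is quadratic.*

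*Proof:* The set $\mathcal U$ is the convex hull of the products $\{u:|u^i|\le a_i\text{ for all }i\}$, over the vertices $a\ge0$. In the first case, take an optimal factorization with all $v_j$ in the row space of $Z$, and split its features among these products. Each of the finitely many groups sums to a matrix of rank at most $r$ on at most two views. By Theorem 1 it can be replaced by $r$ features at no greater cost.

In the second case, let $a\ge0$ be a vertex with at least three nonzero coordinates. Then $\psi(s)=(\sum_ia_i\sqrt{s_i})^2$ on a nonempty open set of positive points. After rescaling coordinates, (5) shows that the Hessian there has rank at least two. ■

## Conclusion

The success of two-view convex subspace learning reflects a geometric fact: at most two independent energy constraints can bind at once. Every budget that has this property at its positive points retains a weighted trace norm formula and needs at most one feature beyond the rank. Every other budget loses the formula and can need quadratically many features.

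The lower bounds concern exact optima, and do not rule out small approximate solutions. We have not determined the leading constant, which lies between $1/16$ and $k$. We also leave open whether the gap between linear and quadratic growth holds for all semialgebraic couplings.

## Appendix

Each lower bound confines a block of coordinates to the cone over a curve whose outer products span $\Omega(r^2)$ dimensions. One term then carries only two parameters, so $\Omega(r^2)$ terms are needed.

### A convex oval of high degree

Fix $n\ge2$ and write $p=(x,y)$. Choose $\ell_j(p)=1-m_j'p$ for $j=1,\dots,n$, with generic $m_j$ of length at most $1/4$. Define

$$R=\sum_j\frac1{\ell_j},\qquad\chi=1-x^2-y^2+\epsilon^2(1+x)R,\qquad\Pi=\chi\prod_j\ell_j.$$

The polynomial $\Pi$ has degree $n+2$. For small $\epsilon>0$, the function $\chi$ is strictly concave on the disc of radius $2$, positive at the origin, and negative on the boundary circle. So $\chi\ge0$ cuts out a strictly convex region $\Omega$ in that disc, with smooth boundary $\mathcal O$.

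The oval $\mathcal O$ passes through $(-1,0)$ with a vertical tangent. Hence for each $\beta\in\mathbb R$, the line $y=\beta(1+x)$ meets $\mathcal O$ at exactly one further point $p_\beta$, where $0<1+x<3$. Put $c(p)=(\epsilon/\ell_j(p))_{j=1}^n$.

**Lemma 5** *For all but finitely many small $\epsilon>0$, the following hold.*

*(a) There is an affine map $W$ into the symmetric matrices of size $n+2$ such that $W(0)=I$, $W\succeq0$ on $\Omega$, and $W$ is singular on $\mathcal O$.*

*(b) If every nonnegative combination of the matrices $c(p_\beta)c(p_\beta)'$ is a nonnegative combination of $K$ matrices $c(p)c(p)'$ with $p\in\mathcal O$, then $K\ge n(n-1)/4$.*

*Proof:* (a) Helton and Vinnikov (2007) prove that a real bivariate polynomial of degree $D$, equal to $1$ at the origin and with only real roots on every real line through the origin, has the form $\det(I+xW_1+yW_2)$ with real symmetric $D\times D$ matrices. We check this hypothesis for $\Pi/\Pi(0)$.

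For a generic unit vector $\xi$, the function $\chi(t\xi)$ has two roots in $(-2,2)$ and $n$ simple poles outside $[-2,2]$. Mark the points $\pm2$ and $\pm\infty$, and also the zero of $1+t\xi_1$ if it lies outside $[-2,2]$. The function is negative at every mark. Between consecutive marks all residues have the same sign, so there are at least as many roots as poles. This accounts for all $n+2$ roots of $\Pi(t\xi)$. Other directions follow by continuity.

The resulting $W$ is nonsingular on the interior of $\Omega$, hence positive definite there. Its determinant vanishes on $\mathcal O$.

(b) The homogenization of $\Pi$ is $\Pi_0+\epsilon^2\Pi_1$, where

$$\Pi_0=(z^2-x^2-y^2)\prod_j\ell_j,\qquad\Pi_1=z^2(z+x)\sum_j\prod_{i\ne j}\ell_i.$$

The singular points of $\Pi_0=0$ are the intersections of its components. By genericity, $\Pi_1$ is nonzero where a line meets the conic, and has nonzero gradient where two lines meet. So the pencil has finitely many base points, and at most one member is singular at each. By Bertini's theorem all but finitely many members are smooth complex plane curves, and hence irreducible.

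A linear relation on $\mathcal O$ among the functions $1/(\ell_i\ell_j)$, $i<j$, gives a polynomial of degree at most $n-2$ that vanishes on $\mathcal O$. Irreducibility forces this polynomial to be zero. Evaluating it where $\ell_i=\ell_j=0$ shows that each coefficient of the relation vanishes.

Thus the convex cone generated by the $c(p_\beta)c(p_\beta)'$ has dimension at least $\binom n2$. Combinations of $K$ terms form a semialgebraic set of dimension at most $2K$. ■

For $v=(b,c,w)\in\mathbb R\times\mathbb R^n\times\mathbb R^{n+2}$, define

$$S_p[v]=\sum_j\ell_j(p)\Big(c_j-\frac{\epsilon b}{\ell_j(p)}\Big)^2+W(p)[w].$$

For $p\in\mathcal O$ this form is nonnegative, and $S_p[v]=0$ implies $c=b\,c(p)$. Its only part that is not affine in $p$ is $\epsilon^2R(p)b^2$. Hence there are quadratic forms $Q_0,Q_1,Q_2$ such that

$$S_p[v]-\big(1-x+\epsilon^2R(p)\big)b^2=Q_0[v]+(1+x)Q_1[v]+yQ_2[v].\tag{8}$$

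For any $a\in\mathbb R$ and $1+x>0$, completing the square gives

$$\begin{aligned}&Q_0[v]+(1+x)\big(Q_1[v]-a^2\big)+y\big(Q_2[v]+2ab\big)\\&\qquad=S_p[v]-(1+x)\Big(a-\frac{yb}{1+x}\Big)^2-\frac{\chi(p)}{1+x}\,b^2.\end{aligned}\tag{9}$$

Take $a=\beta$ and $v_\beta=(1,c(p_\beta),w)$, with $0\ne w\in\ker W(p_\beta)$. Near $p_\beta$ the right side of (9) equals

$$W(p)[w]-\frac{\chi(p)}{1+x}+O(|p-p_\beta|^2).$$

Both $W(p)[w]$ and $\chi(p)/(1+x)$ vanish at $p_\beta$, and their gradients there are nonzero inward normals to $\Omega$. Scale $w$ so that the gradients agree. The left side of (9) is affine in $p$, so it then vanishes identically. That is,

$$Q_0[v_\beta]=0,\qquad Q_1[v_\beta]=\beta^2,\qquad Q_2[v_\beta]=-2\beta.\tag{10}$$

### The three sign patterns

*Proof of Lemma 2(b):* On the vectors $(a,v)\in\mathbb R^{2n+4}$, let $A_1=Q_1[v]-a^2$ and $A_2=Q_2[v]+2ab$. Every common zero satisfies

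$$Q_0[v]=S_p[v]\ge0\quad\text{for some }p\in\mathcal O.$$

For $b\ne0$ this is (9) at $p_{a/b}$, and for $b=0$ it is (8) at $(-1,0)$.

By (10), the vectors $(\beta,v_\beta)$ are common zeros on which $Q_0$ vanishes. Let $M$ be any nonnegative combination of their outer products. In any decomposition of $M$ over common zeros, the values of $Q_0$ are nonnegative and sum to zero. So every term has $S_p[v]=0$, and hence $c=b\,c(p)$, for some $p\in\mathcal O$. Apply Lemma 5(b) to the $c$ block of $M$. ■

**Lemma 6** *If every function (6) on $\mathbb R^{2n+3}$ with signs $(1,-1)$ is $K$-compressible, then $K\ge n(n-1)/4$.*

*Proof:* For $\mu,\eta>0$ take $H=Q_1$, $A_1=\mu Q_0$, $A_2=Q_2/2$ and $G[v]=b^2+\eta|v|^2$. Then

$$g(v)=\frac{\mu^2Q_0[v]^2}{G[v]}+h_\eta(v),\qquad h_\eta(v)=\min_{\beta\in\mathbb R}\big(Q_1[v]+\beta Q_2[v]+\beta^2G[v]\big).$$

Fix a finite family of multiples of the $v_\beta$. By (10) its total cost is at most $C\eta$, with $C$ independent of $\mu$ and $\eta$. Compress it and let $\mu\to\infty$ along a subsequence. This gives $K$ vectors with the same sum of outer products, with $Q_0=0$ on each, and with $\sum h_\eta\le C\eta$.

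For each of these vectors, take its minimizing $\beta$ and apply (9) with $p=p_\beta$ and $a=\beta b$. This yields $h_\eta(v)\ge S_{p_\beta}[v]/3\ge0$. Now let $\eta\to0$ along a subsequence. Since $\mathcal O$ is compact, each limit vector has $S_p[v]=0$ for some $p\in\mathcal O$. Lemma 5(b) applies as before. ■

**Lemma 7** *If every function (6) on $\mathbb R^{2n}$ with signs $(-1,-1)$ is $K$-compressible, then $K\ge n^2/2$.*

*Proof:* Identify $\mathbb R^{2n}$ with $\mathbb C^n$. For a generic real $\rho\ne0$, let $\lambda(\zeta)=\rho^{-1}\operatorname{Re}\sum_j\zeta_j$. Define a real-linear map $J$ by $(J\zeta)_j=j\zeta_j+\lambda(\zeta)$. The function

$$g(\zeta)=\min_{z\in\mathbb C}|J\zeta-z\zeta|^2=|J\zeta|^2-\frac{|\zeta^*J\zeta|^2}{|\zeta|^2}$$

is nonnegative and has the required form.

Its zeros with $\lambda=0$ lie on $n$ real lines. Its other zeros are the real multiples of $(1/(z-j))_{j=1}^n$, where $\operatorname{Re}f(z)=\rho$ and $f(z)=\sum_j1/(z-j)$. Thus its zero set is a semialgebraic cone of dimension two.

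The rational map $f$ has degree $n$ and simple poles. For generic $\rho$, the maps $f$ and $2\rho-f$ therefore have no common critical value. Hence $f(z)+f(w)=2\rho$ defines a smooth curve of bidegree $(n,n)$ in $\mathbb P^1\times\mathbb P^1$. Such a curve is connected, so it is irreducible.

This curve contains infinitely many points $(z,\bar z)$, and no nonzero polynomial of bidegree at most $(n-1,n-1)$ can vanish at all of them. So the $n^2$ functions $\zeta_i\bar\zeta_j$ are linearly independent on the zero set of $g$. The real outer products of its zeros therefore span at least $n^2$ dimensions. Sums of $K$ of them fill at most $2K$ dimensions, so $2K\ge n^2$. ■
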